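# The Volume Density and the Breakdown Point of Robust Regression on Symmetric and Negatively Curved Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The local M-estimators of Henry and Rodriguez divide each kernel weight by the volume density $\theta$ of the manifold, a factor that does not appear in their limit distributions. We show that this factor governs their breakdown point, understood as the smallest fraction of outliers that can ruin half of the fitted values, in the worst case over designs. The regressors lie in $\mathbb R^l\times X$, where $X$ is a product of symmetric spaces of noncompact type and of Hadamard manifolds whose curvature is negatively pinched and has bounded derivative. The kernel is Lipschitz, nonincreasing and compactly supported. With $k$-nearest neighbor weights, the breakdown point is exactly of order $(\log k)^{1-\dim X}$. If one divides by $\theta^s$ instead, it is bounded away from zero for $s>1$ and at most polynomially small in $k$ for $0<s<1$. For $s=0$, the biweight kernel and $k\ge4$, two outliers can ruin every fitted value. Fixed bandwidths are also treated. The proofs yield a sharp weak type maximal inequality for arbitrary measures on $X$, where Besicovitch's covering theorem is not available.

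*AMS Subject Classification:* Primary 62G35, Secondary 62G08, 62R30, 42B25.

*Key words and phrases:* Breakdown point, Nonparametric regression, $k$-nearest neighbor weights, Volume density, Hadamard manifolds, Maximal inequalities.

## 1 Introduction

A robust smoother tolerates outliers as long as they are a minority in the window around the point of interest. Windows overlap, so the same outliers may be a majority in many of them. The resistance of the whole fit therefore depends on the geometry of the space of regressors.

Henry and Rodriguez (2009) extended the kernel and nearest neighbor M-estimators of Boente and Fraiman (1989) to regressors on a complete Riemannian manifold, with hyperbolic space among their examples. Following Pelletier (2005, 2006), they divided the kernel by the volume density $\theta$. In density estimation this division makes the estimate integrate to one. In regression the weights are normalized anyway, and neither $\theta$ nor the curvature appears in the limit laws of the regression estimators. We ask whether $\theta$ has anything to do with the purpose of these estimators: how many outliers are needed to ruin the fit, with and without the correction?

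Earlier work on robust smoothing concerns mostly Euclidean regressors. Giloni and Simonoff (2005) studied the breakdown point of local fits at one evaluation point, and Zhao and Wan (2024) bounded the risk of a Huber smoother under adversarial responses. Lee and Jung (2024) and Im and Kurisu (2026) treat non-Euclidean responses. For ordinary nearest neighbors, the influence of one observation is bounded by the cone lemma of Stone (1977). Györfi *et al.* (2026) obtain this bound under finite global Nagata dimension, and show that consistency can fail under a weaker dimension condition.

The corresponding analytic question is whether the centered maximal operator is of weak type $(1,1)$ uniformly in the underlying measure. Aldaz (2018) proved that this is equivalent to the Besicovitch intersection property, and Aldaz (2004) gave a measure on the hyperbolic plane for which weak type fails. The positive results of Strömberg (1981) on symmetric spaces and of Chalmoukis *et al.* (2025) in pinched curvature concern the Riemannian volume. They do not apply to an arbitrary design.

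We show that the division by $\theta$ repairs this failure up to a power of the radius, and we determine the power. Let the manifold be $\mathbb R^l\times X$, with $X$ a product of symmetric spaces of noncompact type and of Hadamard manifolds of pinched negative curvature with bounded curvature derivative. Let the kernel be Lipschitz, nonincreasing and compactly supported. For nearest neighbor weights divided by $\theta^s$, the smallest fraction of outliers that can ruin half of the $n$ fitted values, over all designs, is as follows.

| Exponent | Breakdown point |
|---|---|
| $s=0$ (no correction) | at most $2/n$ (biweight kernel, $k\ge4$) |
| $0<s<1$ | at most $Ck^{-\gamma}$, with $\gamma>0$ |
| $s=1$ (Henry and Rodriguez) | exactly of order $(\log k)^{1-\dim X}$ |
| $s>1$ | bounded away from zero |

Thus Pelletier's correction is the critical one. We know of no earlier bounds on the global breakdown point of these estimators.

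Our argument borrows three ideas. The first is the use of equilibrium measures and a weak maximum principle to prove weak type bounds for ratios of potentials; see Quinn and Verbitsky (2017), who assume this principle for a quasi-symmetric kernel. The others are Stone's cones and the shadows of Sullivan (1979). The new step is a maximum principle, with a sharp constant up to a bounded factor, for the nonsymmetric kernels produced by variable bandwidths. It rests on the supermultiplicativity of $\theta$ along geodesics, and so it applies to symmetric spaces of any rank.

Section 2 describes the manifolds and the estimators. Section 3 bounds the damage that outliers can cause, and Section 4 shows that the bounds are attained. Section 5 gives examples and Section 6 some final comments. All proofs are deferred to the Appendix.

## 2 Breakdown of local M-estimators

### 2.1 Preliminaries

A Hadamard manifold is a complete, simply connected Riemannian manifold of nonpositive sectional curvature. We write $d_g$ for its distance, $dq$ for its volume element and $B(p,r)$ for its balls. The volume density $\theta(p,q)=\theta_p(q)$ is the Jacobian of $\exp_p$ at $\exp_p^{-1}(q)$, so $\exp_p$ carries Lebesgue measure to $dq/\theta(p,q)$. It is defined for all pairs, is symmetric, and satisfies $\theta\ge1=\theta(p,p)$. On a Riemannian product it is the product of the densities of the factors.

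We use the following assumptions on the score function, the kernel and the manifold.

*H*1. $\Psi$ is odd, continuous, bounded and strictly increasing.

*H*2. $K:[0,\infty)\to[0,1]$ is Lipschitz and nonincreasing, $K(0)=1$, and $K(t)>0$ exactly when $t<1$.

*H*3. $M=\mathbb R^l\times X$ with $l\ge0$, and $X$ is a nonempty finite product of manifolds of the following two types:

  i) irreducible symmetric spaces of noncompact type;

  ii) Hadamard manifolds of dimension at least two, with sectional curvature in some interval $[-b^2,-a^2]$, $a>0$, and with $|\nabla\mathrm{Rm}|$ bounded.

Put $d_0=\dim X$. On $M$, the function $\theta$ depends only on the projections to $X$. The letters $c,C,\gamma$ denote positive constants that depend only on $M$, $K$ and the exponent $s$ introduced below.

**Proposition 2.1.** *Under H3, the manifold $X$ has the following properties.*

*G*1. *There is $\Lambda\ge1$ such that $\log\theta(p,\cdot)$ is $\Lambda$-Lipschitz for every $p$.*

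*G*2. *$\theta(p,q)\ge c\,e^{c\,d_g(p,q)}$ for all $p,q$.*

*G*3. *There are $\eta>0$ and norms $\|\cdot\|_o$ on the spaces $T_oX$, with $c|u|\le\|u\|_o\le C|u|$, such that $\varphi_o(q)=\|\exp_o^{-1}q\|_o$ satisfies*
$$\int_X e^{\varphi_o(p)-\varphi_o(q)+\eta\, d_g(p,q)}\,\frac{dq}{\theta(p,q)}\le C\qquad\text{for all }o,p\in X .$$
*If $X$ has a single factor, $\varphi_o$ is a constant multiple of $d_g(o,\cdot)$.*

### 2.2 The estimators and their global breakdown point

Let $\mathbf x_1,\dots,\mathbf x_n\in M$ be distinct points with responses $y_1,\dots,y_n\in\mathbb R$. For $s\ge0$ and a bandwidth function $h(\cdot)$, define
$$w_j(p)=\frac{K\big(d_g(p,\mathbf x_j)/h(p)\big)\,\theta(p,\mathbf x_j)^{-s}}{\sum_{i=1}^nK\big(d_g(p,\mathbf x_i)/h(p)\big)\,\theta(p,\mathbf x_i)^{-s}} .$$
We consider two families, and attach to each a parameter $L$.

*Kernel weights.* Here $h(p)=h>0$ is constant, and $L=1+\min(h,\log n)$.

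*Nearest neighbor weights.* Here $h(p)=H_n(p)$ is the $k$-th smallest of the distances $d_g(p,\mathbf x_j)$, with $2\le k\le n$, and $L=1+\log k$.

In both cases $h(\cdot)$ is positive and 1-Lipschitz. At a design point the denominator of $w_j$ is at least 1.

Let $\sigma_n(p)$ be the median absolute deviation from the median of $\sum_jw_j(p)\delta_{y_j}$. The estimate $r_n(p)$ solves
$$\sum_{j=1}^nw_j(p)\,\Psi\Big(\frac{y_j-r_n(p)}{\sigma_n(p)}\Big)=0,$$
and is the local median when $\sigma_n(p)=0$. The choice $s=1$ gives the two estimators of Henry and Rodriguez (2009) with the local MAD as scale.

Let $I\subset\{1,\dots,n\}$ index the contaminated observations. The fitted value $r_n(\mathbf x_i)$ *breaks down* if it is unbounded as a function of $(y_j)_{j\in I}$, the other responses being fixed. In the spirit of Donoho and Huber (1983), the *global breakdown point* $\varepsilon^*$ is the smallest value of $|I|/n$, over all samples and all $I$, for which at least $n/2$ fitted values break down.

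Put $W_i(I)=\sum_{j\in I}w_j(\mathbf x_i)$. The following is the weighted form of a familiar fact about location M-estimators.

**Lemma 2.2.** *Under H1 and H2, $r_n(\mathbf x_i)$ breaks down if $W_i(I)>1/2$, and does not if $W_i(I)<1/2$.*

## 3 Resistance to outliers

We begin with the population problem. For finite Borel measures $\mu,\nu$ and $p$ in the support of $\mu$, let
$$\mathcal A_h\nu(p)=\frac{\int K\big(d_g(p,q)/h\big)\,\theta(p,q)^{-1}\,d\nu(q)}{\int K\big(d_g(p,q)/h\big)\,\theta(p,q)^{-1}\,d\mu(q)} .$$

**Theorem 3.1.** *Assume H2, and let $M$ be any Hadamard manifold of dimension $d$ that satisfies G1. Then, for all finite Borel measures $\mu,\nu$ and all $R,\lambda>0$,*
$$\mu\Big\{p:\ \sup_{0<h\le R}\mathcal A_h\nu(p)>\lambda\Big\}\le C\,(1+R)^{d-1}\,\frac{\nu(M)}{\lambda},$$
*where $C$ depends only on $d$ and $\Lambda$.*

**Remark 3.1.** Suppose that the design distribution $\mu$ is contaminated to $(1-\varepsilon)\mu+\varepsilon\nu$. The contamination holds a majority of the weight at $p$ exactly when $\mathcal A_h\nu(p)>(1-\varepsilon)/\varepsilon$. By Theorem 3.1, such points have $\mu$-measure at most $C(1+R)^{d-1}\varepsilon/(1-\varepsilon)$. This holds for every bandwidth rule with values in $(0,R]$, even one that is local and depends on the contamination.

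In the next result there is no restriction on the bandwidth, and the Euclidean factor does not contribute to the exponent.

**Theorem 3.2.** *Assume H2 and H3. For both families of weights, every design, every $I$ and every $0<\lambda<1$,*
$$\#\{i:\ W_i(I)\ge\lambda\}\le\begin{cases}C\,\big(L+\log(1/\lambda)\big)^{d_0-1}\,|I|/\lambda,& s=1,\\[2pt] C\,|I|/\lambda,& s>1.\end{cases}$$

**Remark 3.2.** The design is arbitrary, so the regressors of the outliers may also be chosen by an adversary. The proof covers $M=\mathbb R^l$ as well, with $X$ a point, and then gives $C|I|/\lambda$.

## 4 The exact order of the breakdown point

**Theorem 4.1.** *Assume H1 to H3. Statements a) to c) hold for both families of weights, uniformly in $n$ and in $h$ or $k$.*

a) *If $s=1$, then $c\,L^{1-d_0}\le\varepsilon^*\le C\,L^{1-d_0}$.*

b) *If $s>1$, then $\varepsilon^*\ge c$.*

c) *If $0<s<1$, then $\varepsilon^*\le C\,e^{-\gamma L}$.*

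d) *Let $s=0$ and $m_0=\lfloor1/K(1/2)\rfloor+1$. For nearest neighbor weights with $m_0+2\le k\le n$, we have $\varepsilon^*\le m_0/n$.*

*The upper bounds in a), c) and d) are obtained with samples in which all $n$ fitted values break down.*

**Theorem 4.2.** *Assume H2 and H3 with $l=0$, let $d=\dim M$, and fix $o\in M$ and $h\ge1$.*

a) *There is a probability measure $\mu$ with $\mu\{\mathcal A_h\delta_o\ge c\,h^{d-1}\}\ge1/2$.*

b) *There is a probability measure $\mu$ with $\int\mathcal A_h\delta_o\,d\mu\ge c\,h^{d}$.*

c) *Let $M$ be hyperbolic space of curvature $-1$, and let $\mu$ be uniform on any ball of radius at least $h$. There is a probability measure $\nu$ with $\mu\{\mathcal A_h\nu\ge c\,h^{d-1}\}\ge1/2$.*

**Remark 4.1.** Part a) shows that the exponent in Theorem 3.1 is optimal, even for a single bandwidth. Part b) shows that this exponent cannot be reached by bounding the total weight received by one observation, as in Stone's lemma, and applying Markov's inequality. That route loses a full power of $h$. Part c) shows that the worst order occurs for a uniform design.

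## 5 Examples

In this section we take nearest neighbor weights with the biweight kernel $K(t)=(1-t^2)_+^2$, which is, up to normalization, the kernel in the simulations of Henry and Rodriguez (2009). Since $K(1/2)=9/16$, we have $m_0=2$.

*Hyperbolic space of dimension $d$.* Without the correction, two outliers can ruin the entire fit whenever $4\le k\le n$. With it, the number of outliers needed is of order $n/(\log k)^{d-1}$. The same holds on the universal cover of any closed $d$-dimensional manifold of negative curvature.

*Positive definite matrices.* With the affine invariant metric, the $q\times q$ positive definite matrices form the space $\mathbb R\times SL(q)/SO(q)$. For $q\ge2$ and $s=1$, the breakdown point is therefore of order $(\log k)^{2-q(q+1)/2}$. For diffusion tensors, where $q=3$, this is $(\log k)^{-4}$. The log-Euclidean metric on the same set is flat, and by Remark 3.2 it gives a breakdown point bounded away from zero.

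*Leave-one-out predictions.* Theorem 3.2 concerns fitted values, and the weight that an observation gives to itself is essential. In hyperbolic space, put one outlier at $o$, and put $n-1$ clean observations at distance $R$ from $o$ in fixed distinct directions. Their mutual distances are $2R+O(1)$ as $R\to\infty$, by (3) below. Let $s=1$ and $2\le k\le n-1$, and predict at a clean point after deleting it. The bandwidth is $2R+O(1)$ and $\theta$ grows exponentially, so the normalized weight of the outlier tends to 1. Hence one outlier ruins the leave-one-out predictions at all clean points.

## 6 Concluding Remarks

On the manifolds in *H*3, the volume density raises the worst case number of outliers needed to ruin a nearest neighbor fit from a constant to $n$ divided by a power of $\log k$. Any higher power of $\theta$ removes the logarithm. Since $\theta(p,q)=1+O(d_g(p,q)^2)$, this change alters the weights in a small window only by a factor $1+O(h^2)$. In wide windows it brings the fit closer to interpolation.

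The extremal designs have windows that are large compared with the scale of the curvature. They describe data spread over a large region, and not the limit in which a fixed compact set is sampled ever more densely. We have not determined the best constants, nor whether the bound on $\nabla\mathrm{Rm}$ can be weakened.

## Appendix

We use the standard Rauch, Hessian and volume comparison theorems, and the convexity of the distance between geodesics in a Hadamard manifold.

Let $\gamma:[0,r]\to X$ be a unit speed geodesic from $p$ to $q$. In a parallel orthonormal frame of $\dot\gamma^\perp$, the Jacobi equation reads $Y''+QY=0$ with $Q$ symmetric. Let $A$ and $B$ be the matrix solutions with
$$A(0)=0,\quad A'(0)=\mathrm{Id},\qquad B(r)=0,\quad B'(r)=-\mathrm{Id}.$$
Then $U=A'A^{-1}$ and $V=-B'B^{-1}$ are the Hessians of $d_g(p,\cdot)$ and $d_g(q,\cdot)$ on $\dot\gamma^\perp$. The Wronskian $B^TA'-B'^TA$ is constant, so
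$$A(r)=B(t)^T\big(U(t)+V(t)\big)A(t),\qquad0<t<r. \tag{1}$$

**Lemma A.1.** *On any Hadamard manifold, $\theta(p,q)\ge\theta(p,z)\,\theta(z,q)$ whenever $z$ lies on the segment $[p,q]$.*

**Proof.** Let $d$ be the dimension and $z=\gamma(t)$ with $0<t<r$. We have
$$\det A(r)=r^{d-1}\theta(p,q),\quad \det A(t)=t^{d-1}\theta(p,z),\quad \det B(t)=(r-t)^{d-1}\theta(q,z).$$
By Hessian comparison, $U+V\ge\big(\frac1t+\frac1{r-t}\big)\mathrm{Id}=\frac{r}{t(r-t)}\mathrm{Id}$. Take determinants in (1). □

**Proof of Proposition 2.1.** The three properties pass to products. For *G*3, take the sum of the functions $\varphi_o$ of the factors and apply Fubini's theorem. So we may assume that $X$ has a single factor.

*Factors of type* ii). Rauch's theorem gives $\theta(p,q)\ge(\sinh(ar)/ar)^{d_0-1}$ with $r=d_g(p,q)$, which proves *G*2.

The radial derivative of $\log\theta(p,\cdot)$ is $\operatorname{tr}U-(d_0-1)/r$, and it lies in $[0,(d_0-1)b]$. For the tangential derivatives, vary $\gamma$ through unit speed geodesics $\gamma_\tau$ issuing from $p$. Let the variation field be $Y\perp\dot\gamma$, with $|Y(r)|=1$. By comparison,
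$$|Y(t)|\le\frac{\sinh at}{\sinh ar},\qquad |Y'(t)|\le b\coth(bt)\,|Y(t)|\le\frac{b\cosh at}{\sinh ar}.$$
Choose frames $E_i$ of $\dot\gamma_\tau^\perp$ that are parallel in $t$ and whose initial values are parallel along the curve $\dot\gamma_\tau(0)$ in the unit sphere of $T_pX$. Commuting covariant derivatives gives $|D_\tau E_i(t)|\le|Y'(0)|+C\int_0^t|Y|$. Since $\mathrm{Rm}$ and $\nabla\mathrm{Rm}$ are bounded and $D_\tau\dot\gamma_\tau=Y'$, it follows that
$$\|\partial_\tau Q(t)\|\le C\,\frac{\cosh at}{\sinh ar}.$$
Differentiating the Jacobi equation yields $(B^T\partial_\tau A'-B'^T\partial_\tau A)'=-B^T(\partial_\tau Q)A$. Hence $\partial_\tau A(r)=-\int_0^rB^T(\partial_\tau Q)A\,dt$, and by (1),
$$\partial_\tau\log\det A(r)=-\int_0^r\operatorname{tr}\big((U+V)^{-1}\partial_\tau Q\big)\,dt. \tag{2}$$
As $U+V\ge2a\,\mathrm{Id}$, the right side of (2) is bounded independently of $r$. This proves *G*1.

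For *G*3, let $r=d_g(o,p)$ and $t=d_g(p,q)$, and let $\omega$ be the angle at $p$ between $o$ and $q$. By comparison with the hyperbolic law of cosines,
$$e^{a\,d_g(o,q)}\ge\cosh\big(a\,d_g(o,q)\big)\ge\sin^2(\omega/2)\cosh\big(a(r+t)\big)\ge\tfrac12\sin^2(\omega/2)\,e^{a(r+t)}. \tag{3}$$
Take $\varphi_o=(a/4)\,d_g(o,\cdot)$ and $\eta=a/8$. The exponential in *G*3 is then at most $C\sin(\omega/2)^{-1/2}e^{-at/8}$. This is integrable for Lebesgue measure on $T_pX$, because $d_0\ge2$. The case $o=p$ is immediate.

*Factors of type* i). Write $X=\mathsf G/\mathsf K$, where $\mathsf K$ is the stabilizer of $p$, and fix an Iwasawa decomposition $\mathsf G=\mathsf N\exp(\mathfrak a)\mathsf K$. Let $\mathfrak a_+$ be the closed positive chamber, $\mathsf W$ the Weyl group, and $\rho$ half the sum of the positive roots counted with their multiplicities $m_\alpha$. Define $P(q)\in\mathfrak a$ by $q\in\mathsf N\exp(P(q))p$. We use the following classical facts, for $u\in\mathfrak a_+$ and $\kappa\in\mathsf K$; see Helgason (1984) and Gangolli and Varadarajan (1988, §4.6).

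- $\theta(p,\kappa\exp(u)p)=\prod_{\alpha>0}\big(\sinh\alpha(u)/\alpha(u)\big)^{m_\alpha}$.
- $P$ is 1-Lipschitz, and $P(\kappa\exp(u)p)$ lies in the convex hull of $\mathsf Wu$ (Kostant).
- $\int_{\mathsf K}e^{\langle\rho,P(\kappa\exp(u)p)\rangle}d\kappa\le C(1+|u|)^Ce^{-\langle\rho,u\rangle}$ (Harish-Chandra).

The first formula gives *G*2, since $\max_{\alpha>0}\alpha(u)\ge c|u|$. The function $\log\theta(p,\cdot)$ is smooth and $\mathsf K$-invariant, so at regular points of the flat $\exp(\mathfrak a)p$ its gradient is tangent to the flat. As $\log(\sinh t/t)$ is 1-Lipschitz, *G*1 follows.

For *G*3, we may assume by invariance that $o=\exp(rv)p$ with $v\in\mathfrak a_+$ and $|v|=1$. Then $d_g(o,q)\ge|P(q)-rv|\ge r-\langle v,P(q)\rangle$, that is,
$$d_g(o,p)-d_g(o,q)\le\langle v,P(q)\rangle. \tag{4}$$
Fix $\tau>0$ so small that $\rho-\tau v\in\mathfrak a_+$ for all such $v$. Let $u^*$ be the element of $\mathsf W(-u)$ that lies in $\mathfrak a_+$. It satisfies $|u^*|=|u|$ and $\langle\rho,u^*\rangle=\langle\rho,u\rangle$. For $q=\kappa\exp(u)p$, Kostant's theorem gives
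$$\tau\langle v,P(q)\rangle=\langle\rho,P(q)\rangle+\langle\rho-\tau v,-P(q)\rangle\le\langle\rho,P(q)\rangle+\langle\rho-\tau v,u^*\rangle .$$
Therefore the average of $e^{\tau\langle v,P(q)\rangle}$ over $\mathsf K$ is at most $C(1+|u|)^Ce^{-\tau\langle v,u^*\rangle}$.

The fundamental weights of an irreducible root system have strictly positive inner products, so $\langle v,u^*\rangle\ge c|u|$. The measure $dq/\theta(p,q)$ is $\mathsf K$-invariant and has polynomial growth. Together with (4), this proves *G*3 for $\varphi_o=\tau d_g(o,\cdot)$ and small $\eta$. □

**Proof of Lemma 2.2.** Write $W=W_i(I)$. If $W>1/2$, set $y_j=t$ for all $j\in I$. The local median is $t$ and the local MAD is zero, so $r_n(\mathbf x_i)=t$.

If $W<1/2$, let $b$ bound the absolute values of the clean responses. The local median lies in $[-b,b]$ and $\sigma_n\le2b$. If $\sigma_n>0$ and $r_n>b$, the estimating equation gives
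$$\Psi\big((r_n-b)/\sigma_n\big)\le\frac{W}{1-W}\sup\Psi<\sup\Psi .$$
This bounds $r_n$ from above. The lower bound is symmetric. □

**Lemma A.2.** *Let $X$ be a Hadamard manifold of dimension $d_0$ satisfying G1. Let $o\in X$, let $(\xi_i)_{i\in J}$ be a finite family of points, and put $r_i=d_g(o,\xi_i)$. There are $J_0\subset J$ and a map $i\mapsto j(i)$ from $J$ to $J_0$ with the following properties, where $j=j(i)$.*

i) *$r_j\le r_i$, and the point $z_i\in[o,\xi_i]$ at distance $r_j$ from $o$ satisfies $d_g(z_i,\xi_j)\le\frac12\min(1,r_j)$. In particular, $d_g(\xi_i,\xi_j)\le r_i$.*

ii) *$\theta(o,\xi_i)\ge e^{-\Lambda}\,\theta(o,\xi_j)\,\theta(\xi_j,\xi_i)$.*

iii) *$\sum_{j\in J_0}(1+r_j)^{1-d_0}\,\theta(o,\xi_j)^{-1}\le C$, with $C$ depending only on $d_0$ and $\Lambda$.*

**Proof.** If some $r_j$ is zero, take $J_0=\{j\}$. Otherwise put $\delta_i=\frac14\min(1,r_i)$ and define the shadows
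$$S_i=\{v\in T_oX:\ |v|=1,\ d_g(\exp_o(r_iv),\xi_i)\le\delta_i\}.$$
Run through the indices in order of increasing $r_i$, and keep an index when its shadow is disjoint from those already kept. Let $J_0$ be the set of kept indices. For each $i$ choose $j=j(i)\in J_0$ with $r_j\le r_i$ and $S_i\cap S_j\ne\emptyset$.

Let $v\in S_i\cap S_j$. By convexity, $d_g(\exp_o(r_jv),z_i)\le(r_j/r_i)\delta_i\le\delta_j$. Hence $d_g(z_i,\xi_j)\le2\delta_j$, which is i). Property ii) follows by applying Lemma A.1 at $z_i$ and then using *G*1 twice to replace $z_i$ by $\xi_j$.

Every point of $B(\xi_j,\delta_j/2)$ has the form $\exp_o(tv)$ with $v\in S_j$ and $|t-r_j|\le\delta_j/2$. Computing the volume of this ball in polar coordinates about $o$, and using *G*1, we get
$$c\,\delta_j^{d_0}\le|S_j|\;\delta_j\,(2r_j)^{d_0-1}e^{\Lambda}\,\theta(o,\xi_j),$$
where $|S_j|$ denotes spherical measure. So $|S_j|\ge c(1+r_j)^{1-d_0}/\theta(o,\xi_j)$. The kept shadows are disjoint, and iii) follows. □

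The next lemma is the main step. It replaces Besicovitch's theorem by a covering with fractional coefficients. We write $d_X$ for the distance between projections to $X$.

**Lemma A.3.** *Assume H2. Let $M=\mathbb R^l\times X$, with $X$ a Hadamard manifold satisfying G1, and let $s\ge1$. If $s>1$, assume G2 as well. Let $h$ be a positive function on $M$, assumed 1-Lipschitz if $l>0$. Given $R>0$ and finitely many points $\mathbf x_i\in M$, put*
$$\kappa_i(p)=K\big(d_g(\mathbf x_i,p)/h(\mathbf x_i)\big)\,\theta(\mathbf x_i,p)^{-s}\,\mathbf 1\{d_X(\mathbf x_i,p)\le R\}.$$
*There are numbers $e_i\ge0$ such that $F=\sum_ie_i\kappa_i$ satisfies:*

i) *$F(\mathbf x_j)\ge1$ for every $j$, with equality when $e_j>0$;*

ii) *$F\le C\,\Phi$ on all of $M$, where $\Phi=(1+R)^{d_0-1}$ if $s=1$, and $\Phi=1$ if $s>1$.*

**Proof.** The map $e\mapsto\big((1-\sum_{i\ne j}e_i\kappa_i(\mathbf x_j))_+\big)_j$ sends the unit cube continuously into itself. By Brouwer's theorem it has a fixed point $e$. Since $\kappa_j(\mathbf x_j)=1$, this fixed point satisfies i).

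To prove ii), fix $p\in M$ and translate the Euclidean factor so that $p=(0,o)$. Write $\mathbf x_i=(u_i,\xi_i)$, $r_i=d_g(o,\xi_i)$ and $h_i=h(\mathbf x_i)$. Only the indices with $e_i\kappa_i(p)>0$ matter. They satisfy $r_i\le R$ and $d_g(\mathbf x_i,p)<h_i$.

Let $J$ be any set of such indices, and apply Lemma A.2 to $(\xi_i)_{i\in J}$. Suppose that, for some $\beta>0$,
$$K\big(d_g(\mathbf x_i,p)/h_i\big)\le\beta\,K\big(d_g(\mathbf x_i,\mathbf x_{j(i)})/h_i\big)\qquad\text{for all }i\in J. \tag{5}$$
By Lemma A.2 i) and ii), we then have $\kappa_i(p)\le\beta e^{s\Lambda}\theta(o,\xi_j)^{-s}\kappa_i(\mathbf x_j)$ for $j=j(i)$. Since $F(\mathbf x_j)=1$ for $j\in J$,
$$\sum_{i\in J}e_i\kappa_i(p)\le\beta e^{s\Lambda}\sum_{j\in J_0}\theta(o,\xi_j)^{-s}F(\mathbf x_j)\le C\beta\,\Phi. \tag{6}$$
The last step uses Lemma A.2 iii) and the bound $(1+r_j)^{d_0-1}\theta(o,\xi_j)^{1-s}\le C\Phi$, which for $s>1$ comes from *G*2.

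If $l=0$, Lemma A.2 i) gives (5) with $\beta=1$ for the set of all relevant indices, and the proof is complete. If $l>0$, we split the indices into classes.

*Indices with $r_i>h_i/4$.* These satisfy $|u_i|/r_i<4$. Partition the ball of radius 4 in $\mathbb R^l$ into finitely many cells of diameter at most $1/2$, and form classes according to the cell that contains $u_i/r_i$.

Within a class, let $j=j(i)$ and $t=r_j/r_i$. The point $(tu_i,z_i)$ lies on the segment $[p,\mathbf x_i]$, at distance $t\,d_g(p,\mathbf x_i)\ge r_j$ from $p$. Its distance to $\mathbf x_j$ is at most
$$r_j\,|u_i/r_i-u_j/r_j|+r_j/2\le r_j .$$
Hence $d_g(\mathbf x_i,\mathbf x_j)\le d_g(\mathbf x_i,p)$, and (5) holds with $\beta=1$. By (6), these classes contribute at most $C\Phi$ to $F(p)$.

*Indices with $r_i\le h_i/4$.* As $h(p)\le h_i+d_g(\mathbf x_i,p)<2h_i$, there is an integer $b\ge0$ with $2^{b-1}h(p)<h_i\le2^bh(p)$. Moreover $h_i-d_g(\mathbf x_i,p)\le h(p)$. Since $K$ is Lipschitz and $K(1)=0$, this gives
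$$K\big(d_g(\mathbf x_i,p)/h_i\big)\le C\,h(p)/h_i\le C\,2^{-b}.$$
For each $b$, partition the ball of radius $2^bh(p)$ in $\mathbb R^l$ into at most $C$ cells of diameter at most $2^{b-3}h(p)$. Form classes according to $b$ and the cell that contains $u_i$.

Within a class, $d_g(\mathbf x_i,\mathbf x_{j(i)})\le h_i/4+r_i\le h_i/2$. So (5) holds with $\beta=C2^{-b}/K(1/2)$. Summing (6) over the cells and over $b$ gives at most $C\Phi$. □

**Proof of Theorem 3.1.** For each $h$, the function $\mathcal A_h\nu$ is continuous on the support of $\mu$. The set in the statement is therefore relatively open in that support, and it suffices to bound $\mu(E)$ for its compact subsets $E$. By compactness there is a function $h:E\to(0,R]$, taking finitely many values, with $\mathcal A_{h(x)}\nu(x)>\lambda$ for all $x\in E$.

By *G*1, the functions $q\mapsto K(d_g(x,q)/h(x))/\theta(x,q)$, $x\in E$, have a common Lipschitz constant $\Lambda'$. Partition $E$ into $N$ sets of diameter at most $1/(2\Lambda')$. Choose a finite $\delta$-net $\{\mathbf x_i\}$ of $E$ with $\delta=1/(4N\Lambda')$, and apply Lemma A.3 with $l=0$ and $s=1$. The indicator in $\kappa_i$ has no effect, because $h\le R$.

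If $\mathbf x_i$ and $\mathbf x_j$ lie in the same set of the partition, then $\kappa_i(\mathbf x_j)\ge1/2$. Since $F(\mathbf x_j)=1$ when $e_j>0$, the coefficients in each set add up to at most 2. Thus $F$ is $2N\Lambda'$-Lipschitz, and so $F\ge1/2$ on $E$. Finally, $\lambda\int\kappa_i\,d\mu\le\int\kappa_i\,d\nu$ for each $i$. Therefore
$$\tfrac\lambda2\,\mu(E)\le\lambda\int F\,d\mu\le\int F\,d\nu\le C(1+R)^{d-1}\nu(M).\qquad\square$$

**Proof of Theorem 3.2.** Let $E=\{i:W_i(I)\ge\lambda\}$, and let $T_i\ge1$ be the denominator of the weights at $\mathbf x_i$. It has at most $N$ nonzero terms, where $N=k$ for nearest neighbor weights and $N=n$ for kernel weights.

By *G*2, there is $R\le C(1+\log(N/\lambda))$ such that $\theta\ge2N/\lambda$ whenever $d_X>R$. The terms of $T_i$ with $d_X(\mathbf x_i,\mathbf x_j)>R$ then add up to at most $\lambda/2$. For kernel weights this remains true with $\min(R,h)$ in place of $R$. In both cases we may therefore take $1+R\le C(L+\log(1/\lambda))$.

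Apply Lemma A.3 to $(\mathbf x_i)_{i\in E}$ with this $R$. For $i\in E$,
$$\sum_{j\in I}\kappa_i(\mathbf x_j)\ge\lambda T_i-\frac\lambda2\ge\frac\lambda2\,T_i\ge\frac\lambda2\sum_{j\in E}\kappa_i(\mathbf x_j).$$
Multiplying by $e_i$ and summing over $i\in E$, we obtain
$$\frac\lambda2\,|E|\le\frac\lambda2\sum_{j\in E}F(\mathbf x_j)\le\sum_{j\in I}F(\mathbf x_j)\le C\,\Phi\,|I|.\qquad\square$$

We turn to the extremal designs. For $o\in X$ and $R\ge1$, let $S=\{R\le\varphi_o\le R+1\}$. There is a constant $C_0\ge1$ such that $R/C_0\le d_g(o,\cdot)\le C_0R$ on $S$. Define the probability measure
$$d\pi(q)=\frac{\mathbf 1_S(q)\,dq}{Z\,\theta(o,q)} .$$
The constant $Z$ is the Lebesgue measure of $\{R\le\|u\|_o\le R+1\}$, so $Z\ge cR^{d_0-1}$.

Let $\xi,\xi'$ be independent with law $\pi$, and put $G=\theta(o,\xi)/\theta(\xi,\xi')$. Since $\varphi_o$ varies by at most 1 on $S$, property *G*3 gives
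$$E\big(G\,e^{\eta d_g(\xi,\xi')}\big)=\frac1Z\,E\int_S\frac{e^{\eta d_g(q,\xi')}}{\theta(q,\xi')}\,dq\le C\,R^{1-d_0}. \tag{7}$$

**Lemma A.4.** *Assume H3 and let $0<s\le1$. Put $g(R)=R^{1-d_0}$ if $s=1$, and $g(R)=e^{-\gamma R}$ if $s<1$, for a suitable $\gamma>0$. For all $o\in X$, $R\ge1$ and $N\ge1$, there are distinct points $\xi_1,\dots,\xi_N\in S$ such that, for every $i$,*
$$\sum_{j=1}^N\theta(\xi_i,\xi_j)^{-s}\le C\,\frac{e^{\Lambda C_0R}+Ng(R)}{\theta(o,\xi_i)^{s}}\qquad\text{and}\qquad\sum_{j=1}^N\theta(o,\xi_j)^{-s}\le C\,Ng(R).$$

**Proof.** The second inequality holds for any points of $S$, by *G*2. For the first, we claim that $E(G^s)\le Cg(R)$. If $s=1$, this follows from (7). If $s<1$, Hölder's inequality and (7) give
$$E(G^s)\le C\big(E\,e^{-\eta'd_g(\xi,\xi')}\big)^{1-s},\qquad\eta'=\frac{s\eta}{1-s}.$$
By *G*2, the density of $\pi$ is at most $Ce^{-cR/C_0}$. By *G*1, a ball of radius $\delta R$ has volume at most $C(\delta R)^{d_0}e^{\Lambda\delta R}$. For a small fixed $\delta>0$, the probability that $d_g(\xi,\xi')\le\delta R$ is therefore exponentially small in $R$. The claim follows.

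Draw $2N$ independent points from $\pi$; they are almost surely distinct. By *G*1, $\theta(o,\cdot)\le e^{\Lambda C_0R}$ on $S$. So, for each $i$,
$$E\Big(\theta(o,\xi_i)^s\sum_{j=1}^{2N}\theta(\xi_i,\xi_j)^{-s}\Big)\le e^{\Lambda C_0R}+CNg(R).$$
By Markov's inequality, each of these $2N$ variables is at most twice the right side with probability at least $1/2$. In some realization this happens for at least $N$ indices. Keep $N$ of them and delete the other points, which only decreases the sums. □

**Proof of Theorem 4.1.** Part b) and the lower bound in a) follow from Lemma 2.2 and Theorem 3.2 with $\lambda=1/2$. For the remaining statements we place the design in $\{0\}\times X$.

*Upper bounds in* a) *and* c). Let $R=(L-1)/(4\Lambda C_0)$. If $L$ is bounded, we may contaminate every observation and adjust the constants. So assume that $L$ is large; in particular $R\ge1$.

We first build a cluster of any given size $q$ around any center $o$. With $C_1$ a large constant, let
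$$m=\min\Big(q,\ \big\lceil C_1\big(e^{\Lambda C_0R}+q\,g(R)\big)\big\rceil\Big).$$
If $m<q$, take as clean regressors the $q-m$ points given by Lemma A.4. Place $m$ outliers at further distinct points of $B(o,1)$. The cluster has diameter at most $2C_0R$.

Suppose that the bandwidth is at least $4C_0R$ at each point of the cluster. Then all kernel factors within the cluster lie in $[K(1/2),1]$. We compare unnormalized weights, using *G*1.

- At a clean point $\xi_i$, the outliers have total weight at least $mK(1/2)e^{-\Lambda}\theta(o,\xi_i)^{-s}$. The clean weight is bounded by the first inequality of Lemma A.4.
- At an outlier, the outliers have total weight at least $mK(1/2)e^{-2\Lambda}$. The clean weight is at most $Ce^{\Lambda}q\,g(R)$, by the second inequality.

So, if $C_1$ is large enough, at every point of the cluster its outliers weigh at least twice as much as its clean observations. They also weigh at least $K(1/2)e^{-2\Lambda C_0R}$.

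For kernel weights, use one cluster with $q=n$. The condition on the bandwidth holds because $4C_0R\le L-1\le h$.

For nearest neighbor weights, divide $n$ into $\lceil n/(k-1)\rceil$ nearly equal parts, whose sizes $q$ satisfy $k/3\le q\le k-1$. Build one cluster for each part, with centers far apart. Each cluster has fewer than $k$ points, so $H_n\ge4C_0R$ at every design point. By *G*2, the weight coming from other clusters tends to zero uniformly as the distances between the centers tend to infinity.

In both cases we obtain $W_i(I)>1/2$ for every $i$, so all fitted values break down. Moreover $q\ge e^{L-1}/3$ and $e^{\Lambda C_0R}=e^{(L-1)/4}$. Hence, in every cluster,
$$m/q\le C\big(e^{-3L/4}+g(R)\big).$$
As $R$ is comparable to $L$, this proves both upper bounds.

*Part* d). The manifold $X$ contains a complete totally geodesic submanifold of dimension at least two and curvature at most $-a^2<0$. It is either a factor of type ii) or a hyperbolic plane in a factor of type i). Fix a point $o$ of this submanifold and $n-m_0$ distinct unit vectors $v_i$ tangent to it at $o$. Put the clean regressors at $\exp_o(Rv_i)$ and the $m_0$ outliers in $B(o,1)$, and let $R\to\infty$. By (3), the distances between clean points are $2R+O(1)$.

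At a clean point, $H_n=2R+O(1)$, because $k\ge m_0+2$. The total clean weight tends to $K(0)=1$, since $K(1)=0$. The weight of the outliers tends to $m_0K(1/2)>1$.

At an outlier, $H_n=R+O(1)$. The clean weight tends to 0 and the weight of the outliers tends to $m_0$. For large $R$, Lemma 2.2 shows that all fitted values break down. □

**Proof of Theorem 4.2.** We may assume that $h$ is large. Otherwise take $\mu=\delta_o$ in a) and b), and $\nu=\mu$ in c).

a) Take $\mu=\pi$ with $R=h/(2C_0)$. For $p\in S$,
$$\frac1{\mathcal A_h\delta_o(p)}\le\frac{\theta(o,p)}{K(1/2)}\int\frac{d\pi(q)}{\theta(p,q)} .$$
By (7), the right side has $\pi$-mean at most $Ch^{1-d}$. Markov's inequality gives the result.

b) The quantity $\int\mathcal A_h\delta_o\,d\mu$ is unchanged when $\mu$ is multiplied by a constant. Take $d\mu=e^{-\varphi_o}\mathbf 1_{B(o,h/2)}\,dq$. By *G*3, the denominator of $\mathcal A_h\delta_o(p)$ is at most $Ce^{-\varphi_o(p)}$. Hence
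$$\int\mathcal A_h\delta_o\,d\mu\ge c\int_{B(o,h/2)}\frac{dp}{\theta(o,p)}=c'h^d .$$

c) Let the ball be $B(o,T)$ with $T\ge h$, and let $v(t)$ be the volume of a ball of radius $t$. Since $\sinh(t-u)\le e^{-u}\sinh t$, we have $v(T-u)\le e^{-(d-1)u}v(T)$ for $0\le u\le T$. In particular, the points $p$ with $T-1\le d_g(o,p)\le T$ have $\mu$-measure greater than $1/2$. At such a point, *G*3 bounds the denominator of $\mathcal A_h\nu(p)$ by $C/v(T)$.

Let $\nu$ be uniform on the shell $\{|d_g(o,\cdot)-(T-h/4)|\le1\}$. Its density is at least $c\,e^{(d-1)h/4}/v(T)$. The shell contains a unit ball centered on $[o,p]$, whose points lie at distance between $h/4-2$ and $h/4+1\le h/2$ from $p$. On this unit ball, $\theta(p,\cdot)\le Ch^{1-d}e^{(d-1)h/4}$. The numerator of $\mathcal A_h\nu(p)$ is therefore at least $c\,h^{d-1}/v(T)$, which concludes the proof. □
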